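# Optimal Transport with a Symmetric Cost and Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Known symmetry reductions for optimal transport (OT) need the cost matrix and both marginals to be exactly symmetric. In applications, usually only the cost is. We prove that symmetry of the cost alone gives a polynomial speedup. Suppose that a $d\times d$ cost matrix is invariant, apart from sparse defects, under any group whose orbits have average size at least $n=d^{\Omega(1)}$. Then an exact optimal plan between arbitrary marginals can be found in $O(d^2/n^c)$ time, where $c>0$ is an absolute constant. In particular, OT is truly subquadratic for every translation-invariant cost. Entropy-regularized OT can be solved to inverse-polynomial accuracy in the same time, even for polynomially small regularization. Conversely, for circulant costs, arbitrarily small inverse-polynomial asymmetry of the marginals makes exact OT subquadratically equivalent to min-plus convolution.

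## 1 Introduction

Discrete OT asks for the cheapest way to move one distribution on $d$ points onto another. Its two main forms are linear OT (LOT) and entropy-regularized OT (EROT). Modern flow algorithms solve LOT in $d^{2+o(1)}$ time (Chen et al. 2022). This is essentially the time needed to read the cost matrix, so further progress must come from structure in the input.

Takeda, Akagi, Marumo, and Niwa (2023) proposed to use cyclic symmetry. If the cost and both marginals have cyclic symmetry of order $n$, they reduce OT to a problem on $m=d/n$ points. They also observe that real marginals, such as images, are at best approximately symmetric, even when the cost is exactly symmetric. For this case they give a warm start for EROT and leave its analysis open. They give no algorithm for LOT in this case, and they ask whether other groups can be used.

The difficulty is that asymmetric marginals admit no symmetric plan, so averaging over the group no longer reduces the problem. We therefore use symmetry in another way. We keep all $2d$ dual variables, and use the group to search the $d^2$ dual constraints without reading them.

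First, we solve LOT exactly in $O(d^2/n^c)$ time, for any group and any marginals (Theorem 1). Symmetry turns one min-plus matrix–vector product into min-plus matrix–matrix products, which are now truly subcubic (Alman and Vassilevska Williams 2026). This saves only a tiny power of $n$ per product, far too little to pay for the iterations of a standard solver. Our main technical step is a solver that preserves any polynomial saving. For a parameter $r$, it runs about $r$ phases, each in about $d^2/r^2$ time.

Next, we give a two-stage algorithm for EROT with the same running time (Theorem 2). The bound has no polynomial dependence on the regularization parameter.

Finally, we show that fast min-plus arithmetic is necessary, even when the marginals are almost uniform (Theorem 3).

In summary, approximate symmetry of the marginals does not preserve the simple reduction, but no symmetry of the marginals is needed to beat quadratic time.

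## 2 Related Work

The closest work is Takeda et al. (2023). Like general symmetry reduction in convex optimization (Gatermann and Parrilo 2004), its guarantees require the whole instance to be invariant.

Translation invariance of the cost accelerates each Sinkhorn iteration (Cuturi 2013; Solomon et al. 2015). However, the worst-case iteration bounds grow polynomially as the regularization shrinks (Altschuler, Weed, and Rigollet 2017), so they give no subquadratic exact algorithm. Faster exact methods exist for special costs, such as Monge costs on the circle (Delon, Salomon, and Sobolevski 2010) and separable costs on grids (Auricchio et al. 2018). Flows in dense graphs can be computed in subquadratic space (van den Brand, Song, and Weng 2026), but every edge is still read. We know of no earlier $d^{2-\Omega(1)}$ time bound for general circulant costs and arbitrary marginals.

Our solver borrows several ideas. Moving a feasible point toward the solution of a relaxation is the in–out method (Ben-Ameur and Neto 2007). Controlling most constraints by a random sample goes back to Clarkson (1995), and trading objective value against logarithms of slacks to Karmarkar (1984). Our inner loop is an $\ell_1$ interior point method (Chen et al. 2022), in the dual form of van den Brand et al. (2024). Theorem 3 adapts an encoding used by Cygan et al. (2019).

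## 3 Preliminary

### 3.1 Notations

Let $I$ and $J$ be the sets of $d$ sources and $d$ targets, and let $V=I\sqcup J$ be the set of *points*. For $y\in\mathbb R^V$ and a *pair* $e=(i,j)\in I\times J$, define
$$D_e(y)=y_i-y_j,\qquad s_e(y)=C_e-D_e(y).$$
We call $s_e(y)$ the *slack* of $e$. We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the maximum norm. The notation $\tilde O$ hides powers of $\log d$.

Throughout, $d$ is large, and "with high probability" (w.h.p.) means with failure probability below any fixed inverse power of $d$. Reals are stored with polylogarithmically many bits. Our estimates tolerate this rounding, which we suppress.

### 3.2 LOT and EROT

For probability vectors $a,b$, LOT minimizes $\langle C,T\rangle$ over $T\ge0$ with $T\mathbf 1=a$ and $T^\top\mathbf 1=b$. Its value OPT is the maximum of
$$f(y)=\sum_i a_iy_i-\sum_j b_jy_j$$
over all $y$ with nonnegative slacks.

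EROT adds $\lambda\sum_eT_e(\ln T_e-1)$ to the objective. Its dual maximizes
$$F(y)=f(y)-\lambda\sum_eT_e(y),\qquad T_e(y)=\exp(-s_e(y)/\lambda).$$
If $y^*$ maximizes $F$, then $T^*=T(y^*)$ is the optimal plan, and
$$F(y^*)-F(y)=\lambda\,\mathrm{KL}(T^*\|T(y)),\tag{1}$$
where $\mathrm{KL}(T^*\|T)=\sum_e\big(T^*_e\ln(T^*_e/T_e)-T^*_e+T_e\big)$.

### 3.3 Known Results

**Fact 1** (Alman and Vassilevska Williams 2026, Theorem 2; Chan, Vassilevska Williams, and Xu 2023, Theorem 1.5). There is an absolute constant $\gamma\in(0,1]$ with the following property. For $\beta\times\beta$ matrices $P,Q$ with polynomially bounded integer entries, all values $\min_j(P_{ij}+Q_{jt})$, and the numbers of indices $j$ attaining them, can be computed w.h.p. in $\tilde O(\beta^{3-\gamma})$ time.

A large integer can stand for $+\infty$ in Fact 1.

**Fact 2** (Chen et al. 2022). Minimum-cost flow with $N$ edges and polynomially bounded integer data can be solved exactly w.h.p. in $N^{1+o(1)}$ time.

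**Fact 3** (Chuzhoy et al. 2020; Saranurak and Wang 2019). There is $\phi=d^{-o(1)}$ such that, for a multigraph with $N\le d^2$ edges, both tasks below take total time $Nd^{o(1)}$.

1. Partition the vertices into pieces inducing subgraphs of conductance at least $\phi$, with at most $N/8$ edges between pieces.
2. As edges of a piece are deleted, maintain a growing set of *pruned* vertices. After $t$ deletions, their original degrees in the piece sum to $O(t/\phi)$. Any two unpruned vertices are joined by a path of $O(\phi^{-1}\log d)$ undeleted edges.

The second task is expander pruning combined with the diameter bound for expanders. We also count as pruned any vertex that loses all its edges, and all vertices once a $\phi/10$ fraction of the piece's edges is deleted.

**Fact 4** (van den Brand et al. 2024, Section 5). Consider a graph of size $d^{O(1)}$ with capacities $u_e$ between $d^{-O(1)}$ and $d^{O(1)}$, a vertex vector $v\perp\mathbf 1$, and vertex potentials. Put $\|\xi\|_u=\sum_{e=xx'}u_e|\xi_x-\xi_{x'}|$. For some $1\le\alpha\le d^{o(1)}$ and any threshold $\eta>0$, a deterministic data structure does the following in amortized time $d^{o(1)}$ per operation or reported edge.

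1. It supports edge insertions, capacity changes, transfers between two entries of $v$, and potential queries.
2. It maintains an implicit vector $\xi$ and the numbers $\langle v,\xi\rangle$ and $\bar u\ge\|\xi\|_u$, where
$$\langle v,\xi\rangle/\bar u\ \ge\ \alpha^{-1}\max_{\xi'}\,\langle v,\xi'\rangle/\|\xi'\|_u .$$
3. It can add $t\xi$ to the potentials, for $0<t\le1/\bar u$. It then reports a set of edges. This set includes every edge $e$ whose potential difference has changed by at least $\eta/u_e$ since $e$ was last reported or updated. Any $N$ such steps produce at most $Nd^{o(1)}/\eta$ reports.

## 4 OT with a Symmetric Cost

**Assumption 1.** A group $\Gamma$ acts on $I$ and on $J$, with at most $m$ orbits on each. We put $n=d/m$ and require $n\ge d^\varepsilon$ for some fixed $\varepsilon>0$. A matrix $\bar C$ satisfies $\bar C_{\pi(i)\pi(j)}=\bar C_{ij}$ for all $\pi\in\Gamma$. The cost $C$ equals $\bar C$ outside a given list of at most $d^2/n$ *defects*.

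We use the following input model. Entries of $C$ and $\bar C$ are integers in $[0,U]$, where $U\le d^{O(1)}$, and each can be read in $\tilde O(1)$ time. Entries of $a,b$ are multiples of $1/U$. A uniform element of $\Gamma$ can be drawn, as a permutation of $V$, in $\tilde O(d)$ time. The marginals need have no relation to $\Gamma$.

**Example 1 (Block-circulant costs).** The cost matrices of Takeda et al. (2023) are invariant under $\Gamma=\mathbb Z_n$. Assumption 1 also allows dihedral groups and fixed points.

**Example 2 (Images).** Let the cost between two of $d$ pixels be any function of their displacement. Embed the image in a torus with doubled sides, and give the new pixels zero mass. Translations act transitively, so $m=1$, and Theorem 1 gives time $O(d^{2-c})$ for any two images.

**Example 3 (Strings and rankings).** Any cost $C_{ij}=\kappa(i^{-1}j)$ on a finite group has $m=1$. This includes the Hamming distance on strings and the Kendall distance on rankings.

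## 5 Fast Algorithm for LOT

The proofs of Lemmas 2 and 3 are in the appendices.

We multiply $C$ and $\bar C$ by $S=Ud^5$, and set
$$Y=dSU,\qquad r=\lfloor n^{\gamma^2/30}\rfloor,\qquad q=\lceil r^{4/\gamma}\rceil,\qquad k=\lceil d/q\rceil,\qquad c=\gamma^2/31 .$$
Thus $d^{\Omega(1)}\le r\le d^{1/30}$. Let $L=\Theta(\log d)$ be an integer with a sufficiently large implied constant. All potentials and slacks below are polynomially bounded, so we may assume that their absolute values are less than $2^{L-1}$.

### 5.1 Searching the Constraints by Symmetry

Symmetry enters only through the following lemma. It also holds with sources and targets exchanged.

**Lemma 1.** Let $d^{\Omega(1)}\le\beta\le\sqrt n$. One can fix, for each source $i$, a partition of $J$ into $\lceil d/\beta\rceil$ *blocks* of size at most $\beta$, with the following property. Let $\psi$ be a map computable in constant time and let $w$ be a vector, both with polynomially bounded integer values or $+\infty$. The minimum of $\psi(C_{ij})+w_j$ and its multiplicity, for every block of every source, can be computed w.h.p. in $\tilde O(d^2/\beta^\gamma)$ time.

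*Proof.* Split $J$ into $\lceil d/\beta\rceil$ sets $J_\ell$ of size at most $\beta$. Draw $\pi_1,\dots,\pi_\beta\in\Gamma$ uniformly, and store them with their inverses. Put each source in a set $I_0$ with probability $2L/\beta$.

W.h.p., $|I_0|=O(dL/\beta)$, and $I_0$ contains at least an $L/\beta$ fraction of every orbit of size at least $\beta$. The points $\pi_t^{-1}(i)$ are independent and uniform in the orbit of $i$. Hence w.h.p. every source in such an orbit can be written as $i=\pi_t(i_0)$ with $i_0\in I_0$. Give it the blocks $\pi_t(J_\ell)$. By invariance,
$$\psi(\bar C_{i,\pi_t(j)})+w_{\pi_t(j)}=P_{i_0j}+Q_{jt},\qquad P_{i_0j}=\psi(\bar C_{i_0j}),\quad Q_{jt}=w_{\pi_t(j)} .$$
So the required values for $\bar C$ come from $O(d^2L/\beta^3)$ applications of Fact 1.

At most $m\beta$ sources lie in smaller orbits. Give them the blocks $J_\ell$ and scan their rows. Also rescan each block containing a defect. These scans take $\tilde O(d^2\beta/n)\le\tilde O(d^2/\beta)$ time. ∎

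This gives the two operations that our solver needs.

**Lemma 2.** Let $y$ be an integer vector with positive slacks. Each task below takes total time $\tilde O(d^2/r^2)$ w.h.p.

(a) Find, at every point, $k$ pairs of smallest slack.

(b) Maintain $\tilde O(q)$ disjoint sets $B$, each within $I$ or within $J$, under deletions, and answer $\tilde O(dq)$ adaptive queries. A query is a triple $(x,B,\theta)$, where $x$ is on the side opposite to $B$ and $\theta\in\Theta:=\{1,2,4,\dots,2^{L-1}\}$. Its *candidates* are the current points $x'\in B$ such that the pair joining $x$ and $x'$ lies in $\mathcal N_\theta$. Here $\mathcal N_\theta$ is a fixed set with
$$\{e:s_e(y)<\theta\}\subseteq \mathcal N_\theta\subseteq\{e:s_e(y)<3\theta\}.$$
The answer consists of $r^2$ independent uniform candidates, and is empty if there are none.

### 5.2 One Phase

We measure how crowded the small slacks are by
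$$\Psi(y)=\frac1{200\,dL^2}\sum_{x\in V}\sum_{\theta\in\Theta}\ln\Big(1+\frac{Z_{x,\theta}(y)}k\Big),\qquad Z_{x,\theta}(y)=\sum_{e\ni x}2^{-s_e(y)/\theta}.$$
If all slacks are nonnegative, then $0\le\Psi\le0.01$. The algorithm never computes $\Psi$.

Let $[y]$ be the vector with entries $\lfloor y_i\rfloor-1$ at sources and $\lceil y_j\rceil$ at targets. This rounding raises each slack by between $1$ and $3$, and lowers $f$ by at most $3$.

Call a function $G$ *simple* if $G(0)=0$ and
$$G(\Delta)=\text{(an affine function)}-\sum_t\mu_t\,(D_{e_t}(\Delta)-\kappa_t)_+ ,$$
with at most $d^{1.9}$ terms, polynomially bounded coefficients, $\mu_t\ge0$, and $\sum_t\mu_t\le1/d$. For LOT we only need linear $G$.

The next lemma says that a phase either improves the objective or makes the slacks less crowded.

**Lemma 3.** There is a step size $h$ with $d^{-o(1)}/r\le h\le1/(rL)$ for which the following holds. Given a simple $G$ and an integer vector $y$ with positive slacks, one can compute $\Delta\in\mathbb R^V$ and a set $E$ of pairs in $d^{2+o(1)}/r^2$ time. W.h.p. they have these properties.

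(i) Every pair has $s_e(y+h\Delta)\ge(1-1/L)s_e(y)$, and $\|y+\Delta\|\le\|y\|+Y+1$.

(ii) Put $y'=[y+h\Delta]$. Simultaneously for all $y^*$ with $\|y^*\|\le Y$ and $s_e(y^*)\ge0$ on $E$,
$$G(\Delta)-\frac{\Psi(y')-\Psi(y)}h\ \ge\ \min\{1,G(y^*-y)\}-0.1 .$$

A *phase* replaces $y$ by $y'$. By (i), the new vector is again integral with positive slacks, and its norm exceeds $\|y\|$ by at most $h(Y+1)+2$.

### 5.3 Algorithm for LOT

**Algorithm 1.**

1. Set $y=-1$ on $I$, $y=0$ on $J$, and $g=Y$.
2. While $g\ge d$, perform a *round*: run $\lceil4/h\rceil$ phases with $G=f/g$, reset $y$ to the iterate of this round with the largest $f$, and halve $g$.
3. Let $\bar E$ be the union of the sets $E$ from all phases. Solve LOT restricted to $\bar E$ by Fact 2.

**Theorem 1.** Under Assumption 1, for arbitrary $a$ and $b$, Algorithm 1 returns the nonzero entries of an exact optimal LOT plan w.h.p. in $O(d^2/n^c)$ time.

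*Proof.* There are $O(L/h)=rd^{o(1)}$ phases. So $|\bar E|$ and the total time are at most $d^{2+o(1)}/r=O(d^2/n^c)$.

Let $y^*$ maximize $f$ subject to $\|y^*\|\le Y$ and $s_e(y^*)\ge0$ on $\bar E$. Lemma 3(ii) applies to this $y^*$ in every phase. Since $3/g\le0.1h$, it gives
$$\frac{f(y')-f(y)}g-\big(\Psi(y')-\Psi(y)\big)\ \ge\ h\Big(\min\Big\{1,\frac{f(y^*)-f(y)}g\Big\}-0.2\Big).\tag{2}$$

Suppose that a round starts with gap $f(y^*)-f(y)\le3g$, as the first round does. If all its iterates had gap above $g$, summing (2) would show that $f$ rises by at least $(3.2-0.01)g$. The last gap would then be negative, a contradiction. So the round ends with gap at most $g$, and the hypothesis holds for the next round. The final $y$ is dual feasible, hence
$$f(y^*)\le f(y)+2d\le\mathrm{OPT}+2d .\tag{3}$$

By duality, $f(y^*)$ is the minimum of $\langle C,T\rangle+Y\zeta(T)$ over $T\ge0$ supported on $\bar E$, where
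$$\zeta(T)=\|T\mathbf 1-a\|_1+\|T^\top\mathbf 1-b\|_1 .$$
This is a flow problem with costs in $S\mathbb Z$ and demands in $U^{-1}\mathbb Z$. Its value, like OPT, is therefore a multiple of $d^5$. By (3), this value is at most OPT.

Let $T$ attain the minimum. Scale down its overfull rows, then its overfull columns, and fill the remaining deficits, as in Altschuler et al. (2017). This adds at most $\zeta(T)$ mass and gives a feasible plan. Thus
$$\langle C,T\rangle+Y\zeta(T)\le\mathrm{OPT}\le\langle C,T\rangle+\|C\|\,\zeta(T).$$
As $Y>\|C\|$, we get $\zeta(T)=0$. So $\bar E$ supports an optimal plan. ∎

## 6 Two-Stage Algorithm for EROT

The first stage solves LOT. The second runs further phases on a sampled version of $F$.

**Theorem 2.** Suppose that Assumption 1 holds, that $a,b$ are positive, and that $1/U\le\lambda\le U$. W.h.p., in $O(d^2/n^c)$ time, one can compute $y$ with $\mathrm{KL}(T^*\|T(y))\le d^{-1/20}$.

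*Proof.* Multiply $\lambda$ by $S$ as well, so that $\lambda\ge d^5$. Let $y^*$ maximize $F$. Its slacks are nonnegative because $T^*_e\le1$. The marginal equations bound its oscillation on each side by $\|C\|+\lambda\ln U$. Some pair has $T^*_e\ge d^{-2}$, and hence slack at most $2\lambda\ln d$. After adding a constant, we may therefore assume $\|y^*\|\le Y$.

*Stage 1.* Take the final $y$ of Algorithm 1. The proof of Theorem 1 shows that $f(y)\ge\mathrm{OPT}-2d$. Lower all source potentials by $\lceil2\lambda\ln d\rceil$, so that $\sum_eT_e(y)\le1$. The regularizer is nonpositive on plans, so $F(y^*)\le\mathrm{OPT}$. Hence $F(y^*)-F(y)\le3\lambda L$.

*A sparse model.* Consider an iterate $y$ with $F(y^*)-F(y)\le4\lambda L$. By (1) and the log-sum inequality, $Z=\sum_eT_e(y)$ satisfies $Z-1-\ln Z\le4L$. So $Z=O(L)$.

Call a pair *heavy* if $T_e(y)\ge d^{-3/2}$. There are $\tilde O(d^{3/2})$ heavy pairs. We list them in $\tilde O(d^2/r^2)$ time by applying Lemma 1 with $\beta=\lceil r^{2/\gamma}\rceil$ and scanning the blocks that contain one. Give each heavy pair weight $w_e=1$. Independently, give each other pair weight $d^{1/4}$ with probability $d^{-1/4}$, and weight $0$ otherwise.

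Let $\chi$ be the maximum of $0$ and the tangents of $e^{-t}$ at the multiples of $d^{-1/8}$ in $[0,4\ln d]$. For $t\ge0$, we have $0\le e^{-t}-\chi(t)\le d^{-1/8}e^{-t}+d^{-4}$. Define
$$\hat F(z)=f(z)-\lambda\sum_ew_e\,\chi(s_e(z)/\lambda).$$
We claim that, w.h.p.,
$$|\hat F(z)-F(z)|\le2\lambda d^{-1/9}\tag{4}$$
for all $z$ such that $\|z\|<2^{L-1}$ and $s_e(z)\ge(1-1/L)s_e(y)$ for every $e$.

For such $z$, we have $T_e(z)\le T_e(y)^{1-1/L}\le3T_e(y)+e^{1-L}$. So the random terms $w_e\chi(s_e(z)/\lambda)$ are $O(d^{-5/4})$, and their sum has mean $O(L)$. By Bernstein's inequality, the sum deviates from its mean by $d^{-1/9}$ with probability $\exp(-\Omega(d^{37/36}/L))$. Take a union bound over the $2^{O(dL)}$ possible vectors $[z]$, which satisfy the same slack inequalities. Replacing $z$ by $[z]$ changes $F$ and $\hat F$ by $O(d^{9/4})\le\lambda/d$. Replacing the exponential by $\chi$ costs $O(\lambda Ld^{-1/8})$. This proves (4).

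*Stage 2.* Start with $g=\lambda L$, and perform rounds while $g\ge\lambda d^{-1/20}/4$. At each iterate $y$, build a fresh $\hat F$ and use
$$G(\Delta)=\big(\hat F(y+h\Delta)-\hat F(y)\big)/(hg).$$
At the end of a round, keep the iterate with the largest estimate $\hat F(y)$, and halve $g$.

The function $G$ is simple: it has $\tilde O(d^{7/4+1/8})$ terms, and $\sum_t\mu_t\le d^{9/4}/g\le1/d$. Since $hg\ge\lambda d^{-1/12-o(1)}$, the error in (4) is $o(hg)$. Estimate (4) applies to $y$, to $y+h\Delta$ by Lemma 3(i), and to $y+h(y^*-y)$. Together with the concavity of $F$, this gives
$$\frac{F(y')-F(y)}{hg}\ge G(\Delta)-o(1),\qquad G(y^*-y)\ge\frac{F(y^*)-F(y)}g-o(1).$$
Hence (2) holds with $F$ in place of $f$.

Suppose that a round starts with gap at most $3g$. The right side of (2) is now at least $-0.2h$. By induction, the gap stays below $4g\le4\lambda L$ throughout the round, as the model requires. As before, some iterate has gap at most $g$. By (4), the chosen iterate has gap at most $3g/2$, which is the hypothesis for the next round.

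The last round has $g<\lambda d^{-1/20}/2$, so (1) gives the stated accuracy. There are again $O(L/h)$ phases. ∎

## 7 Hardness under Approximate Cyclic Symmetry

With a circulant cost and exactly uniform marginals, the reduction of Takeda et al. (2023) gives the LOT value in $O(d)$ time. A tiny perturbation changes the problem. Recall that min-plus convolution asks for all values $\min_{i+j=t}(P_i+Q_j)$ of two polynomially bounded integer sequences.

**Theorem 3.** Fix an integer $p\ge1$. Consider computing the LOT value for a circulant cost and marginals whose entries lie in $(1\pm d^{-p})/d$. Under randomized subquadratic reductions, this problem is equivalent to min-plus convolution. The same holds with arbitrary marginals.

*Proof.* Cygan et al. (2019) show that min-plus convolution is subquadratically equivalent to the following test. Given integer sequences $P,Q,R$ of length $\ell$ with entries in $[0,M]$, $M\ge1$, decide whether $P_i+Q_j\ge R_{i+j}$ whenever $i+j<\ell$.

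Take $d=12\ell$ and $C_{ij}=\kappa(j-i\bmod d)$. Set $\kappa(0)=0$ and, for $0\le t<\ell$,
$$\kappa(2\ell+t)=3M+P_t,\qquad\kappa(5\ell+t)=3M+Q_t,\qquad\kappa(7\ell+t)=6M+R_t .$$
All other values of $\kappa$ are $8M$. Let $\mathrm{dist}(x)$ be the shortest-path distance from $0$ to $x$ under $C$. A path to $7\ell+t$ that is cheaper than the direct step must consist of one $P$-step and one $Q$-step whose indices sum to $t$. So the test succeeds exactly when $\sum_t\mathrm{dist}(7\ell+t)=\sum_t(6M+R_t)$.

Put $\delta=d^{-p-2}$. Start both marginals at $(1-\ell\delta)/d$ everywhere. Add $\ell\delta$ to $a_0$, and add $\delta$ to each $b_{7\ell+t}$. Sending $\delta$ along a shortest path to each $7\ell+t$, and leaving the remaining mass in place, gives a plan of cost $\delta\sum_t\mathrm{dist}(7\ell+t)$. The dual vector equal to $-\mathrm{dist}$ on both sides is feasible and has the same value. So the LOT value decides the test.

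Conversely, truly subquadratic min-plus convolution gives truly subquadratic witness counting (Chan et al. 2023, Section 8), say with exponent $2-\gamma$. Cut a circulant matrix into $O(d^2/\beta^2)$ Toeplitz matrices of size $\beta$. Each is handled by one convolution of length $O(\beta)$. This proves Lemma 1 without Fact 1, and the proof of Theorem 1 applies unchanged. ∎

## 8 Discussions and Limitations

(I) The results are asymptotic. The constant $c$ is very small, and we make no claim of practical speed or of a gain for groups of constant size. In general $\Omega(d^2/n)$ entries must be read, and the best exponent remains open.

(II) The symmetry of the cost must be known. We do not address finding it.

(III) Theorem 2 gives a fixed inverse-polynomial accuracy. Higher precision for EROT, and other strongly convex regularizers, are not covered.

## 9 Conclusion

Any symmetry of the cost with polynomially large orbits makes exact OT truly subquadratic, whatever the group and the marginals. The same holds for EROT to inverse-polynomial accuracy. For circulant costs, this speedup is equivalent to fast min-plus convolution, even when the marginals are almost symmetric.

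## Appendix A: Proof of Lemma 2

We treat sources; targets are symmetric.

(a) Apply Lemma 1 with $\beta=\lceil r^{2/\gamma}\rceil$ to find the smallest slack in each block. For each source, scan the $k$ blocks with the smallest minima. They contain $k$ pairs of smallest slack. The time is $\tilde O(d^2/r^2+dk\beta)=\tilde O(d^2/r^2)$.

(b) Put
$$\nu_{ij}=\lfloor C_{ij}/\theta\rfloor+\lfloor-y_i/\theta\rfloor+\lfloor y_j/\theta\rfloor,\qquad \mathcal N_\theta=\{(i,j):\nu_{ij}\le0\}.$$
We have $s_{ij}/\theta-3<\nu_{ij}\le s_{ij}/\theta$. This gives both inclusions, and also $\nu_{ij}\ge-2$.

Split the pairs into nine classes by the residues of $\lfloor C_{ij}/\theta\rfloor$ and $\lfloor y_j/\theta\rfloor$ modulo $3$. For a fixed source and class, all values $\nu_{ij}$ are congruent modulo $3$. So at most one nonpositive value occurs, and it is the minimum. Nine calls to Lemma 1, with $+\infty$ outside the class and outside $B$, therefore count the candidates in every block.

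Use $\beta=\lceil(q^2r^4)^{1/\gamma}\rceil=O(n^{2/5})$. Compute these counts for all $B$ and $\theta$, and recompute them whenever $d/(qr^2)$ deletions have accumulated. The total time is $\tilde O(qr^2\cdot q\cdot d^2/\beta^\gamma)=\tilde O(d^2/r^2)$.

To answer a query, copy the block counts of $x$ and subtract the recently deleted candidates. For each sample, choose a block in proportion to its count, scan it, and return a uniform candidate from it. A query takes $\tilde O(d/\beta+d/(qr^2)+r^2\beta)$ time. Since $qr^2\beta=O(d^{3/5})$, all queries together take $\tilde O(d^2/r^2)$ time. ∎

## Appendix B: Proof of Lemma 3

Write $s_e=s_e(y)$ and $D_e=D_e(\Delta)$. We start at $\Delta=0$ and change $\Delta$ in small steps. Most points are placed in a few clusters that move almost rigidly, so a few constraints between a point and a cluster control all the others. A point leaves its cluster only when enough small slacks have grown, and such growth lowers $\Psi$.

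Let $\Lambda=O(rL/\phi)$ be $2r$ times the path-length bound in Fact 3. Set
$$K=2L(\Lambda+4)+2,\qquad h=\frac1{KL},\qquad M=\lceil L^2/h^2\rceil,\qquad A=1600L^2 .$$

### B.1 Samples

Apply Lemma 2(a). Call the pairs found *near* and the others *far*. Let $\theta_x$ be the least power of two that is at least the $k$-th smallest slack at $x$. Then
$$\theta_x<2s_e\quad\text{for both endpoints $x$ of a far pair $e$.}\tag{5}$$

Let $p_x$ be the distribution on pairs at $x$ proportional to $2^{-\lceil s_e/\theta_x\rceil}$. Its normalizing sum is at least $k/2$. So $p_x(e)\le1/k$, and rejection sampling takes $O(q)$ expected trials.

Each point $x$ draws $M$ independent *probes* from $p_x$. We also draw $\lceil dqL^2/h\rceil$ uniform pairs, called *guards*.

For an integer vector $z$ with $\|z\|\le2^L$, call $e$ *bad* if $s_e(z)<(1-h)s_e$, and put
$$\tau_x(e)=\min\{1,(s_e(z)-s_e)_+/\theta_x\}.$$
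W.h.p., the following hold for all such $z$.

- **(S1)** Every probe $e$ of $x$ has $s_e\le L\theta_x$.
- **(S2)** The average of $\tau_x(e)$ over all probes is at most $\bar\tau+h$, where $\bar\tau=\frac1{2d}\sum_x\mathbb E_{p_x}\tau_x$.
- **(S3)** If no guard is bad, then at most $hdk$ pairs are bad.

Indeed, a probe violates (S1) with probability at most $2d\cdot2^{-L}$. For fixed $z$, (S2) fails with probability at most $e^{-dL^2}$ by Hoeffding's inequality. The same bound holds for (S3), because $k/d\ge1/q$. There are only $2^{O(dL)}$ vectors $z$.

### B.2 Clusters

Fix a side and a value $\theta$. Let $X$ be the set of points on that side with $\theta_x=\theta$. While $|X|>d/r$, do the following.

1. Decompose the multigraph of probes drawn by $X$, using Fact 3. Call a piece *large* if it contains at least $k/16$ points of the other side.
2. For each large piece, form a *cluster* $B$ from the points of $X$ having at least $M/2$ probes inside that piece. Put $\theta_B=\theta$, and let $H_B$ be a private copy of the piece.
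3. Remove the clustered points from $X$.

Fix $X$ and a partition of $V$. Each probe falls inside a small piece with probability at most $1/16$. So more than $1/8$ of the probes do so with probability at most $e^{-|X|M/128}$. Since $|X|M\ge drL^2$, a union bound over the $2^{O(dL)}$ choices shows that w.h.p. this never happens.

Thus at least $3/4$ of the probes lie inside large pieces, and each iteration clusters at least half of $X$. An iteration creates at most $16q$ clusters. So there are $O(qL^2)$ clusters, and each probe lies in at most $L$ of the graphs $H_B$.

At most $2Ld/r$ points remain unclustered, and we call them *released*. Later we delete some probes from the graphs $H_B$. When a point of $B$ is pruned from $H_B$, we remove it from $B$ and call it released too.

### B.3 Constraints

We add a ground variable fixed at $0$, so that every constraint below bounds a difference of two variables. We impose $|y_x+\Delta_x|\le\|y\|+Y$ for all $x$.

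To *insert* a pair $e$ is to add the constraint
$$D_e\le\max\{s_e,\ D_e^{\rm now}+1\},$$
where $D_e^{\rm now}$ is the current value of $D_e$. The new constraint has slack at least $1$. Let $E$ be the set of all pairs ever inserted.

At the start, we insert all near pairs, probes and guards. At the start and after every step, we apply three rules.

- **(R1)** Insert a pair as soon as both its endpoints are released.
- **(R2)** Keep a *list* $(x,B,\theta)$ for each point $x$, each cluster $B$ on the other side, and each $\theta\in\Theta$ with $\theta\ge\theta_B$. Query it by Lemma 2(b) at the start, and again whenever all points of its last answer have been released. Insert the pairs joining $x$ to the answer. Close the list if the answer is empty.
- **(R3)** If a list of $x$ receives its $L$-th nonempty answer, insert all pairs at $x$ and close all lists of $x$.

There are $\tilde O(dq)\le d^2$ queries.

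We claim that w.h.p. (R3) applies to at most $\ell=\lceil dL/r^2\rceil$ points. Fix a linear order on $V$. Call a nonempty answer *early* if it lies in the first half, rounded down, of its candidates. Given the past, this has probability at most $2^{-r^2}$. So $\ell$ early answers occur with probability at most $(d^22^{-r^2})^\ell\le2^{-dL/2}$. A union bound covers all $(2d)!$ orders, including the order of release with unreleased points last. In that order, if an answer is not early, its candidate set is at least halved before the next query. A list with $L$ nonempty answers must therefore have had an early one. This proves the claim.

Finally, we make $G$ affine. For each term with $e_t=(i,j)$, add a variable $z_t$ with the constraints $z_t\ge\Delta_j$ and $z_t\ge\Delta_i-\kappa_t$, and a sufficiently large polynomial upper bound. Start at $z_t=1+(-\kappa_t)_+$, so these constraints have slack at least $1$. Replace $(D_{e_t}-\kappa_t)_+$ by $z_t-\Delta_j$, and call the resulting affine function $\tilde G$. It has three properties:

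- Initially, $\tilde G\ge-1/d$.
- If no constraint is violated by more than $1$, then $G(\Delta)\ge\tilde G-1/d$.
- For every $y^*$ as in (ii), the vector $y^*-y$ extends to a point that satisfies all constraints and has $\tilde G=G(y^*-y)$.

### B.4 The Ascent

Define the reward
$$R(\Delta)=\frac r{2dM}\sum_{x\in V}\ \sum_{\text{probes }e\text{ of }x}\ln\Big(1-\frac{D_e}{r\theta_x}\Big).$$
Let $W\ge2dM$ be a number, fixed in B.5, that is at least $L$ times the final number of constraints. We increase
$$\Phi=W(A\tilde G+R)+\sum_{\text{constraints}}\ln(\text{slack}).$$

Up to an affine function, $\Phi$ is a sum of terms $\omega\ln\sigma$ with $\omega\ge1$. A constraint term has $\omega=1$, and $\sigma$ is its slack. A reward term has $\omega=Wr/(2dM)$ and $\sigma=r\theta_x-D_e$.

For each term we store a value $\hat\sigma$, initially equal to $\sigma$. In Fact 4, the term is an edge of capacity $\omega/\hat\sigma$. The vector $v$ is the gradient of $\Phi$ computed from the stored values, with the ground entry chosen so that $v\perp\mathbf 1$. Variables are read relative to the ground potential. Set $\eta=1/(12\alpha)$.

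Repeat the following step at most $N=\lceil W(A+2)/(3\eta^2)\rceil$ times.

1. If $\langle v,\xi\rangle/\bar u<1/(2\alpha)$, stop. Otherwise move by $(\eta/\bar u)\xi$.
2. If a reported constraint has slack below $d^{-2}$, relax it by $d^{-2}$. Reset $\hat\sigma=\sigma$ for all reported terms.
3. If a reward term has $\hat\sigma\ge2r\theta_x$, delete its probe from every $H_B$. The term stays in $\Phi$. Release the pruned points, and then apply (R1)–(R3).

We will have $N\le d^2$, so each constraint is relaxed by at most $1$ in total. The relaxations serve only to keep the capacities polynomially bounded.

Before a move, $|\sigma-\hat\sigma|\le\eta\hat\sigma$ for every term. The move has $\|\cdot\|_u$-norm at most $\eta$, so $|\sigma-\hat\sigma|\le2\eta\hat\sigma$ throughout it. In particular, $\sigma$ stays positive and $|1/\sigma-1/\hat\sigma|\le3\eta/\hat\sigma$. Hence the move raises $\Phi$ by at least
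$$\eta/(2\alpha)-3\eta^2=3\eta^2 .$$
Insertions and relaxations do not lower $\Phi$.

By (S1), probes satisfy $D_e\le s_e+1\le2L\theta_x$. So reward terms have $\sigma\ge(r-2L)\theta_x$, and $R\ge-4L$.

We now show that at termination, for every $y^*$ as in (ii),
$$A\,G(\Delta)+2R(\Delta)\ \ge\ A\min\{1,G(y^*-y)\}-9L .\tag{6}$$

Suppose that all $N$ steps were taken. Initially $\Phi\ge-W$, and the constraint terms sum to at most $W$ at the end. So $A\tilde G+R\ge A$. Now (6) follows from $R\ge-4L$ and $G\ge\tilde G-1/d$.

Suppose instead that we stopped early. Then $\langle v,\xi'\rangle\le\frac12\|\xi'\|_u$ for every $\xi'$. Let $\xi'$ lead from the current point to the extension of $y^*-y$. For each term, let $\sigma^*$ be its value there, and put $\rho=(\sigma^*-\sigma)/\sigma$. Then
$$WA\big(G(y^*-y)-\tilde G\big)+\sum\omega\rho=\langle\nabla\Phi,\xi'\rangle\le\Big(\frac12+3\eta\Big)\|\xi'\|_u\le\sum\omega|\rho| .$$
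Hence
$$WA\big(G(y^*-y)-\tilde G\big)\le2\sum\omega\,(-\rho)_+ .$$
Constraint terms have $\sigma^*\ge0$, so they contribute at most $W$ to the last sum. For a reward term, both $\sigma$ and $\sigma^*$ are at least $(r-2L)\theta_x$. Therefore
$$(-\rho)_+\le1-\frac{(r-2L)\theta_x}\sigma\le\ln\frac\sigma{(r-2L)\theta_x}\le\ln\frac\sigma{r\theta_x}+\frac{4L}r .$$
So reward terms contribute at most $W(R+4L)$. We get $A\tilde G+2R\ge A\,G(y^*-y)-8L-2$, and (6) follows.

### B.5 Running Time

In one move, the absolute changes of the terms $\omega\ln\sigma$ sum to at most $2\eta$. A probe is deleted only after its $\sigma$ has doubled. So the number of deleted probes is at most
$$\frac{2\eta N}{\ln2}\cdot\frac{2dM}{Wr}=O(\alpha A\,dM/r).$$
This bound does not depend on $W$.

Each probe lies in at most $L$ graphs $H_B$, and each point of $B$ has original degree at least $M/2$ in $H_B$. By Fact 3, the number of released points is
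$$O\big(L\alpha A\,d/(\phi r)\big)=d^{1+o(1)}/r .$$

So (R1) inserts $d^{2+o(1)}/r^2$ pairs, and (R3) inserts $O(d^2L/r^2)$. There are $O(d^2/q)$ near pairs. Probes, guards, answers and all remaining constraints number $O(d^{1.9})$.

The total is $d^{2+o(1)}/r^2$, again independently of $W$. We can thus fix $W=d^{2+o(1)}/r^2$ in advance, which gives $N=d^{2+o(1)}/r^2\le d^2$. We detect exhausted answers with counters. By Lemma 2 and Facts 3 and 4, the phase takes $d^{2+o(1)}/r^2$ time.

### B.6 Proof of (i)

A probe that is undeleted before a move has $\sigma\le3r\theta_x$ after it, so $|D_e|\le2r\theta_x$. By Fact 3, any two points $x',x''$ that belong to $B$ before a move satisfy
$$|\Delta_{x'}-\Delta_{x''}|\le\Lambda\theta_B\tag{7}$$
after it.

We claim that the constraints inserted for the $t$-th answer of a list $(x,B,\theta)$ have right sides at most $t(\Lambda+4)\theta$, including all relaxations. For $t=1$, they are at most $3\theta+1$.

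Suppose that the claim holds for $t$. Consider a move made while the list is open and its $t$-th answer is the latest. Before the move, some point of that answer is still in $B$. By (7), after the move we have
$$D_e\le t(\Lambda+4)\theta+\Lambda\theta\tag{8}$$
for every pair $e$ joining $x$ to a point that was in $B$ before the move. Insertion and relaxation add at most $2$ to this bound. This proves the claim for $t+1$.

Now let $e$ be a far pair that has not been inserted by (R1) or (R3) before some move. It has an endpoint $x'$ that is still in a cluster $B$. Let $x$ be its other endpoint. Let $\theta$ be the least power of two with $\theta>s_e$ and $\theta\ge\theta_B$. By (5), $\theta\le2s_e$.

The list $(x,B,\theta)$ is open, because $x'$ is still a candidate and (R3) has not applied to $x$. By (8) with $t<L$, we have $D_e\le2L(\Lambda+4)s_e$ after the move. If (R1) or (R3) then inserts $e$, its constraint keeps $D_e\le Ks_e$ from then on.

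Pairs inserted at the start, which include all near pairs, always satisfy $D_e\le s_e+1$. So $D_e\le Ks_e$ for every pair. As $hK=1/L$, the first part of (i) follows. The second part is the box constraint, relaxed by at most $1$.

### B.7 Proof of (ii)

Apply B.1 with $z=y'$. Rounding raises each slack by at least $1$, so every guard has
$$s_e(y')\ge s_e-h(s_e+1)+1\ge(1-h)s_e .$$
By (S3), at most $hdk$ pairs are bad. Let $b'_x$ be the number of bad pairs at $x$.

Fix $x$ and $\theta$, and write $Z=Z_{x,\theta}(y)$ and $t_e=s_e/\theta$. A bad pair raises its term of $Z$ by at most $1$, because $s_e(y')\ge0$ by (i). Any other pair raises its term by at most
$$2^{-(1-h)t_e}-2^{-t_e}\le ht_e\,2^{-(1-h)t_e}\le2hL\,2^{-t_e}+h/d .$$
The last inequality follows by treating $t_e\le L$ and $t_e>L$ separately.

When $\theta=\theta_x$, a pair whose slack grows lowers its term by at least $2^{-t_e}\tau_x(e)/2$. The normalizing sum of $p_x$ is at least $\max\{k,Z\}/2\ge(k+Z)/4$. So these decreases total at least $(k+Z)\,\mathbb E_{p_x}\tau_x/8$. Using $\ln(1+t)\le t$, we obtain
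$$\ln\frac{k+Z_{x,\theta}(y')}{k+Z}\le2hL+h+\frac{b'_x}k-\mathbf 1[\theta=\theta_x]\,\frac{\mathbb E_{p_x}\tau_x}8 .$$
Sum over $\theta$ and average over $x$. This gives
$$100L^2\big(\Psi(y')-\Psi(y)\big)\le2hL^2+2hL-\bar\tau/8 .\tag{9}$$

For a probe $e$ of $x$, put $\delta=-D_e/\theta_x$. Since $hrL\le1$ and $s_e(y')-s_e\ge-hD_e$,
$$hr\ln(1+\delta/r)\le\min\{h\delta_+,1\}\le\tau_x(e).$$
Averaging over the probes and using (S2) gives $\bar\tau\ge hR-h$. With $A=1600L^2$, inequality (9) becomes
$$\frac{\Psi(y')-\Psi(y)}h\le0.03-\frac{2R}A .$$
Combining this with (6) yields
$$G(\Delta)-\frac{\Psi(y')-\Psi(y)}h\ge\min\{1,G(y^*-y)\}-\frac{9L}A-0.03 .$$
Since $9L/A<0.07$, this proves (ii). ∎
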